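\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\rk}{\mathrm{rk}}

\title{Exact approximation thresholds for block-separable submodular minimization on every fixed sign pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Thresholds for block-separable submodular minimization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the best approximation factor for minimizing $f_1+\dots+f_k$ over the bounded integer solutions of a system of linear inequalities, where the $f_b$ are nonnegative submodular functions of disjoint blocks of variables. The {\em pattern} of the system records how many positive and negative coefficients a row may have in each block. For every fixed finite pattern the best factor is a number $\rho\in[1,\infty]$: the least bound on the marginal densities of a probability distribution on an explicit polytope in $[0,1]^k$. When $\rho$ is finite it is attained in time polynomial in the input size and the range of the variables. Every smaller constant factor requires exponentially many function evaluations, and is NP-hard for explicitly given functions. Both lower bounds hold on totally unimodular systems, and neither uses unique games. A second theorem gives the threshold of every fixed pattern for monotone objectives, with NP-hardness already for rank functions of matrices.

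Hochbaum showed that, with two variables per inequality, some of these problems are solvable exactly and others within a factor of $2$. For such patterns we show that $\rho-1$ is the $\ell_\infty$ distance from the origin to the convex hull of the $\pm1$ solutions of a 2SAT formula on the blocks. For vertex cover it follows that $\rho=2-2/\chi_f(H)$ when the blocks are joined according to a loopless graph $H$ with at least one edge. Among all patterns, with general nonnegative objectives and assuming P$\ne$NP, exact minimization is possible only if reversing some blocks makes every constraint monotone.
\end{abstract}

\section{Introduction}

We show here that the approximability of constrained submodular minimization is determined by the signs of the constraint coefficients and by the way the objective splits into separate terms.

The question comes from a contrast observed by Hochbaum \cite{Hoc}. Submodular vertex cover is NP-hard on bipartite graphs, although the constraint matrix is totally unimodular. It becomes polynomial when the objective is the sum of two submodular functions, one on each side. The same paper solves the problem exactly on {\em monotone} constraints, those with two coefficients of opposite signs. It gives a $2$-approximation on other two-variable constraints, provided that the objective is monotone or that fractional solutions can be rounded up. These are isolated values of a single quantity, which we now define for any number of blocks and any number of variables per inequality.

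A function $f$ on a box of integer vectors is {\em submodular} if $f(x)+f(x')\ge f(x\vee x')+f(x\wedge x')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is {\em monotone} if it is nondecreasing. Let a set $V$ of $n$ variables be partitioned into {\em blocks} $V_1,\dots,V_k$. The problem is
\[
\begin{array}{lll}
 & \min & f(x)=\sum_{b=1}^k f_b(x|_{V_b})\\[2pt]
\mbox{(SM$(\Pi)$)}\quad & \mbox{subject to}\ & Ax\ge a,\\[2pt]
 & & 0\le x_i\le u_i,\quad x_i \mbox{ integer, for all } i\in V.
\end{array}
\]
Each $f_b$ is nonnegative and submodular and is given by an evaluation oracle. We write $U=\max_i u_i$. The case $U>1$ is that of multi-sets.

The {\em type} of a row of $A$ is a multiset of signed blocks. It has one copy of $+b$ for each positive coefficient in $V_b$, and one copy of $-b$ for each negative coefficient in $V_b$. A {\em pattern} $\Pi$ is a finite family of types that contains all singletons and is closed under taking sub-multisets. The instances of SM$(\Pi)$ are those in which every row has its type in $\Pi$. The magnitudes of the coefficients are unrestricted. We specify a pattern by listing types that generate it.

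For $\theta\in[0,1]^k$ put $\theta(+b)=\theta_b$ and $\theta(-b)=1-\theta_b$, and let
\[
Q(\Pi)=\Big\{\theta\in[0,1]^k:\ \sum_{s\in\tau}\theta(s)\le 1 \mbox{ for all }\tau\in\Pi\Big\}.
\]
Define $\rho(\Pi)$ as the infimum of the numbers $\rho$ for which there is a random point $\theta\in Q(\Pi)$ such that every $\theta_b$ has a density bounded by $\rho$. If there is no such random point then $\rho(\Pi)=\infty$.

\begin{theorem}\label{thm:main}
Fix a pattern $\Pi$ and let $\rho=\rho(\Pi)$.
\begin{enumerate}
\item[(i)] If $\rho<\infty$, then SM$(\Pi)$ has a deterministic $\rho$-approximation algorithm running in time polynomial in the input size and $U$.
\item[(ii)] For every constant $1\le\gamma<\rho$, a randomized $\gamma$-approximation algorithm needs $2^{\Omega(n)}$ evaluations.
\item[(iii)] For every constant $1\le\gamma<\rho$, $\gamma$-approximation is NP-hard, even if each $f_b$ is an explicit sum of nonnegative submodular functions of a constant number of variables.
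\item[(iv)] If $\rho=\infty$, there is a constant $c>0$ such that an $n^c$-approximation needs $2^{\Omega(n^c)}$ evaluations.
\end{enumerate}
In (ii)--(iv) the variables are binary, the nonzero coefficients are $\pm1$, and each variable occurs in at most one row.
\end{theorem}

For monotone objectives only the covering inequalities implied by the system matter. Call a type {\em positive} if all its signs are $+$, and write $\uplus$ for the sum of multisets. Let $\Pi^+$ be the smallest family of positive types that is closed under the following rule, in which $h\ge0$ and $P$ is positive:
\begin{equation}\label{eq:rule}
\begin{gathered}
P\uplus\{-b_1,\dots,-b_h\}\in\Pi \ \mbox{ and }\ P_i\uplus\{+b_i\}\in\Pi^+\ (i=1,\dots,h)\\
\Longrightarrow\quad P\uplus P_1\uplus\dots\uplus P_h\in\Pi^+ .
\end{gathered}
\end{equation}
This family may be infinite. We define $Q(\Pi^+)$ and $\rho(\Pi^+)$ as before.

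\begin{theorem}\label{thm:mono}
Fix a pattern $\Pi$ and require all the $f_b$ to be monotone. Then statements (i) and (ii) of Theorem~\ref{thm:main} hold with $\rho=\rho(\Pi^+)$. For every constant $1\le\gamma<\rho(\Pi^+)$, $\gamma$-approximation is NP-hard even if each $f_b$ is the column rank function of a given matrix over a prime field that depends only on $\Pi$ and $\gamma$. The hard instances are binary and have totally unimodular constraint matrices.
\end{theorem}

\subsection{Related research}

For a single block, Iwata and Nagano \cite{IN} and Goel et al.\ \cite{GKTW} gave $2$-approximations for submodular vertex cover, and the latter proved a matching oracle lower bound. Iwata and Nagano also treated set cover by rounding the Lov\'asz extension. Hochbaum \cite{Hoc} carried the monotonizing method of \cite{HMNT} over to submodular objectives. Sums of submodular functions appear in multi-agent problems \cite{GKTW,SS}. For allocating items to $k$ agents with monotone submodular costs, Mizutani \cite{Miz} gave a $k/2$-approximation, and derived hardness results from hypergraph vertex cover.

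For linear objectives, the benefit of a partition of the variables is classical. Hochbaum \cite{Hoc83} obtained the factor $2-2/k$ for vertex cover in $k$-colored graphs. Singh \cite{Singh} showed that the integrality gap on a graph with fractional chromatic number $\chi_f$ is $2-2/\chi_f$. Lov\'asz proved the bound $k/2$ for $k$-partite hypergraphs. Aharoni, Holzman and Krivelevich \cite{AHK} extended it by choosing dependent random thresholds for the parts, and with Meshulam \cite{AHKM} they related such bounds to fractional coverings by planks. Our rounding is their idea, applied to mixed signs and to the Lov\'asz extension. The main point of this paper is that no efficient algorithm does better, on any pattern.

Under the Unique Games Conjecture, integrality gaps are known to give hardness for linear covering problems \cite{KMTV}. For $k$-partite hypergraphs, Guruswami, Sachdeva and Saket \cite{GSS} obtained $k/2-\epsilon$ under that conjecture, and $k/2-1+1/(2k)-\epsilon$ under P$\ne$NP. A recent preprint \cite{OAI} proves that linear vertex cover is NP-hard to approximate below $2$. By duplicating variables this implies the NP-hardness in Theorem~\ref{thm:mono} for the pattern $\{+1,+1\}$. We do not use that result.

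Our oracle bounds use a hidden random partition, in the manner of \cite{SF,GKTW}. Ene, Vondr\'ak and Wu \cite{EVW} connected such bounds to integrality gaps for multiway partition problems. Dobzinski and Vondr\'ak \cite{DV} converted oracle bounds for submodular maximization into hardness under NP$\ne$RP by list decoding. Our conversion is deterministic and produces rank functions. It combines a theorem of Chan \cite{Chan} with the matroid of a Reed--Muller code.

\subsection{Contributions here}

Theorems~\ref{thm:main} and~\ref{thm:mono} reduce the approximability of SM$(\Pi)$ to a question about a $k$-dimensional polytope. In many cases that question has a short answer.

\medskip\noindent{\bf Summary of contributions:}
\begin{enumerate}
\item We find the threshold of every fixed pattern, for general and for monotone objectives. The oracle threshold and the NP-hardness threshold coincide.
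\item For two variables per inequality we give closed formulas (Theorem~\ref{thm:two}). For general objectives the threshold is at most $2$ if a 2SAT formula on the blocks is satisfiable, and is infinite otherwise. In particular the $2$-approximation of \cite{Hoc} does not extend to all two-variable systems with general objectives.
\item For general objectives, monotone constraints are the only exactly solvable patterns, up to reversing blocks. Every other pattern has threshold at least $1+1/k$ (Corollary~\ref{cor:exact}).
\item Total unimodularity does not improve the threshold of any pattern.
\item On covering patterns, the submodular threshold equals the worst integrality gap of the linear problem (Corollary~\ref{cor:linear}).
\end{enumerate}

\section{Notations and preliminaries}

The {\em width} $w$ of a pattern is the largest size of its types. A {\em covering pattern} is one whose types of size at least two are all positive. Constants may depend on $\Pi$ and $\gamma$. Function values are rational, and the input size includes a bound on their encoding length. A randomized algorithm must succeed with probability at least $2/3$. We write $[\cdot]$ for the indicator of a statement.

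A {\em clause} is a disjunction of literals $y$ or $\bar y=1-y$ on binary variables. We identify it with the inequality stating that its literals sum to at least $1$. A literal $y$ from block $b$ contributes $+b$ to its type, and $\bar y$ contributes $-b$.

The number $\rho(\Pi)$ is finite if and only if $Q(\Pi)$ is nonempty and no coordinate is constant on it. Necessity is clear. For sufficiency, take the uniform distribution on a segment in $Q(\Pi)$ along which all coordinates vary.

Since $\{-b\}\in\Pi$, rule (\ref{eq:rule}) makes $\Pi^+$ closed under taking sub-multisets. If $\Pi^+$ is finite, we regard it as a covering pattern by adding the singletons $\{-b\}$, which does not change $Q$. If it is infinite, then for some $b$ it contains the type consisting of $m$ copies of $+b$, for every $m$. That type forces $\theta_b\le1/m$. So in this case $\rho(\Pi^+)=\infty$, and finite subfamilies of $\Pi^+$ have arbitrarily large $\rho$.

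We use Hoeffding's inequality: a sum of $N$ independent random variables in $[0,1]$ deviates from its mean by $\delta N$ or more in a given direction with probability at most $e^{-2\delta^2N}$.

\section{Some of the patterns settled here}\label{sec:examples}

Table~\ref{tab} lists the thresholds of several patterns. They follow from the definitions and the formulas in this section.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
{\bf Problem} & {\bf Generating types} & {\bf Any $f_b$} & {\bf Monotone $f_b$}\\ \hline\hline
Closure & $\{+1,-1\}$ & $1$ & $1$\\
Bipartite cover, two blocks & $\{+1,+2\}$ & $1$ & $1$\\
Vertex cover, one block & $\{+1,+1\}$ & $2$ & $2$\\
$k$-partite vertex cover & $\{+b,+b'\}$, $b\ne b'$ & $2-2/k$ & $2-2/k$\\
Edge deletion for clique & $\{-1,-1\},\{+1,+2\}$ & $2$ & $2$\\
2SAT & $\{\pm1,\pm1\}$ & $\infty$ & $2$\\
Rows $z\le x+y$, three blocks & $\{+1,+2,-3\}$ & $3/2$ & $1$\\
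$k$-partite hitting set & $\{+1,\dots,+k\}$ & $k/2$ & $k/2$\\
Cut with costs on arc sets & $\{+1,-1,+2\}$ & $\infty$ & $\infty$\\ \hline
\end{tabular}
\vspace{0.1in}
\caption{Exact thresholds. In the two rows that involve $k$ we assume $k\ge2$.}\label{tab}
\end{center}
\end{table}

\subsection{Two variables per inequality}

For $\sigma\in\mathbb{R}^k$ write $\sigma[+b]=\sigma_b$ and $\sigma[-b]=-\sigma_b$. Call $\sigma\in\{\pm1\}^k$ {\em admissible} if $\sigma[s]+\sigma[s']\ge0$ for every type $\{s,s'\}\in\Pi$. The admissible vectors are the solutions of a 2SAT formula with one variable per block. Let $\beta(\Pi)$ be the least $\ell_\infty$ norm of a point in their convex hull, or $\infty$ if there are none.

\begin{theorem}\label{thm:two}
Let $\Pi$ have width at most $2$. Then $\rho(\Pi)=1+\beta(\Pi)$. The family $\Pi^+$ also has width at most $2$, so its two-element types form a graph $H$ on the blocks. The value of $\rho(\Pi^+)$ is $1$ if $H$ has no edges, $2$ if $H$ has a loop, and $2-2/\chi_f(H)$ otherwise.
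\end{theorem}
{\bf Proof:} Substitute $v_b=1-2\theta_b$. Then $Q(\Pi)$ is described by $v\in[-1,1]^k$ and the inequalities $v[s]+v[s']\ge0$.

Given a random admissible $\sigma$, let $v=\xi\sigma$, where $\xi$ is independent and uniform on $[0,1]$. The density of $\theta_b$ is $2\Pr[\sigma_b=1]$ on $(0,\frac12)$ and $2\Pr[\sigma_b=-1]$ on $(\frac12,1)$. The larger of these is $1+|\E\sigma_b|$, so $\rho(\Pi)\le1+\beta(\Pi)$.

Conversely, let $\theta\in Q(\Pi)$ have marginal densities at most $\rho$. Almost surely no $v_b$ is zero, and then $\sigma=\mathrm{sign}(v)$ is admissible. Each value of $\sigma_b$ has probability at most $\rho/2$, so $|\E\sigma_b|\le\rho-1$.

In rule (\ref{eq:rule}) we have $|P|+h\le2$ and, by induction, $|P_i|\le1$. Hence $\Pi^+$ has width at most $2$. A vector is admissible for $\Pi^+$ exactly when its negative coordinates form an independent set of $H$. With no edges $\beta=0$, and with a loop $\beta=1$. Otherwise, the largest probability with which a random independent set can contain every vertex is $1/\chi_f(H)\le\frac12$. Deleting vertices at random makes all these probabilities equal, so $\beta=1-2/\chi_f(H)$.
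\qed

\medskip
Every rational number that is at least $2$ is a fractional chromatic number. So every rational number in $[1,2]$ is the threshold of a two-variable pattern.

To {\em reverse} a block is to substitute $u_i-x_i$ for each of its variables. This preserves submodularity.

\begin{corollary}\label{cor:exact}
If $\Pi$ has width at most $2$, and reversing some blocks gives opposite signs in every two-element type, then $\rho(\Pi)=1$. Otherwise $\rho(\Pi)\ge1+1/k$.
\end{corollary}
{\bf Proof:} A random variable in $[0,1]$ with density at most $\rho$ has mean at least $1/(2\rho)$. Taking expectations in the inequality of a largest type gives
\begin{equation}\label{eq:mean}
\rho(\Pi)\ge w/2 .
\end{equation}
This settles $w\ge3$ when $k\ge2$. If $w\ge3$ and $k=1$, then some $\{s,s\}$ is a type, so $\theta(s)\le\frac12$ and $\rho\ge2$.

Let $w\le2$. A suitable reversal is the same as a vector $\sigma\in\{\pm1\}^k$ with $\sigma[s]+\sigma[s']=0$ for all types $\{s,s'\}$. If one exists, both $\sigma$ and $-\sigma$ are admissible and $\beta=0$. If not, these equations are already inconsistent on a cycle of at most $k$ types, where cycles of length one and two are allowed. For every admissible $\sigma$ the sum of $\sigma[s]+\sigma[s']$ over that cycle is at least $2$. Therefore $2k\beta\ge2$.
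\qed

\subsection{Partite rows}

For linear covering problems the next value is due to Aharoni, Holzman and Krivelevich \cite{AHK}. We include a short proof.

\begin{proposition}\label{prop:partite}
Let $\Pi$ be generated by one type of size $w\ge1$ in which block $b$ occurs $p_b$ times, always with the same sign. Then $\rho(\Pi)=\max\{w/2,p_1,\dots,p_k\}$.
\end{proposition}
{\bf Proof:} After reversing blocks all signs are positive. Let $\rho$ be the stated maximum. The lower bound follows from (\ref{eq:mean}) and $p_b\theta_b\le1$. For the upper bound it suffices to find $\xi_1,\dots,\xi_k$, each uniform on $[0,1]$, with $\sum_b p_b\xi_b\le\rho$, and to take $\theta=\xi/\rho$.

If some $p_b\ge w/2$, let all the other variables equal $1-\xi_b$. Otherwise the $p_b$ are the side lengths of a closed polygon, so there are unit vectors $e_b\in\mathbb{R}^3$ with $\sum_b p_be_b=0$. Let $z$ be uniform on the unit sphere and put $\xi_b=(1+\langle e_b,z\rangle)/2$. Each $\xi_b$ is uniform by Archimedes' theorem, and $\sum_b p_b\xi_b=w/2$.
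\qed

\medskip
For covering patterns the hard instances of Theorem~\ref{thm:mono} consist of disjoint clauses. View each clause as an item and each block as an agent, and charge a prohibitive additive cost when an agent takes an item in whose clause it does not occur. It follows that, for every fixed $k\ge2$, the factor $k/2$ of \cite{Miz} for monotone cost allocation is best possible, both in the oracle model and unless P=NP.

\section{The approximation algorithms}

\subsection{From inequalities to clauses}

As in \cite{HN,Hoc}, introduce binary variables $y_{i,p}=[x_i\ge p]$ for $1\le p\le u_i$, placed in the block of $x_i$. They are subject to the {\em chain constraints} $y_{i,p}\ge y_{i,p+1}$.

Consider a row with coefficients $A_i$. For each assignment $z$ to its variables that violates it, write the clause
\[
\bigvee_{i:\,A_i>0}[x_i\ge z_i+1]\ \vee\bigvee_{i:\,A_i<0}\neg[x_i\ge z_i],
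\]
omitting literals that are identically false. This clause excludes $z$, and every vector that it excludes violates the row. So the row is equivalent to at most $(U+1)^w$ clauses, all with types in $\Pi$.

\subsection{Rounding with one threshold per block}

The following lemma proves Theorem~\ref{thm:main}(i).

\begin{lemma}\label{lem:round}
If $\rho(\Pi)<\infty$, then minimizing $f$ subject to the chain constraints and to clauses with types in $\Pi$ has a polynomial time $\rho(\Pi)$-approximation algorithm.
\end{lemma}
{\bf Proof:} Let $\mathcal{P}$ be the polytope of vectors $y$ with entries in $[0,1]$ that satisfy the chain constraints and the clause inequalities. If $\mathcal{P}$ is empty, the instance is infeasible. For $y\in\mathcal{P}$ and $t\in[0,1]$ put $x_i(t)=|\{p:y_{i,p}>t\}|$, and let
\[
F(y)=\sum_{b=1}^k\int_0^1 f_b\big(x(t)|_{V_b}\big)\,dt .
\]
This is the Lov\'asz extension of $f$. It agrees with $f$ at integer points, and it is the maximum of the affine functions produced by the greedy algorithm \cite{Lov,Bach}. So the ellipsoid method \cite{GLS} finds an exact minimizer $y$ of $F$ on $\mathcal{P}$ in polynomial time, and $F(y)\le\OPT$.

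For $\theta\in[0,1]^k$ let $x^\theta$ agree with $x(\theta_b)$ on block $b$. There are at most $(nU+1)^k$ such vectors. The algorithm returns the cheapest feasible one.

Let $\theta\in Q(\Pi)$ be random with marginal densities at most $\rho$. Almost surely no $\theta_b$ equals an entry of $y$. Then a literal with signed block $s$ that is false in $x^\theta$ has value less than $\theta(s)$ in $y$. If all the literals of a clause of type $\tau$ were false, their values in $y$ would sum to less than $\sum_{s\in\tau}\theta(s)\le1$. Hence $x^\theta$ is almost surely feasible. Since the $f_b$ are nonnegative, $\E f(x^\theta)\le\rho F(y)$. The output therefore costs at most $\rho F(y)$ for every $\rho>\rho(\Pi)$, and so at most $\rho(\Pi)F(y)$.
\qed

\medskip
For width $2$ the ellipsoid method can be replaced by the monotonizing step of \cite{Hoc}. Take two binary copies $y',y''$ of the variables. Impose the chain constraints, the unit clauses and the clauses with opposite signs on each copy. Impose each remaining clause twice, reading one of its variables from $y'$ and the other from $y''$. After $y''$ is complemented these are closure constraints, so $f(y')+f(y'')$ is minimized by one submodular minimization over a ring family. The average $y=(y'+y'')/2$ lies in $\mathcal{P}$, and
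\[
2F(y)=f(y'\vee y'')+f(y'\wedge y'')\le f(y')+f(y'')\le2\,\OPT .
\]
For an admissible $\sigma$, the rounding gives block $b$ its part of $y'\vee y''$ if $\sigma_b=1$, and its part of $y'\wedge y''$ otherwise.

\subsection{Monotone objectives}

We now prove the algorithmic part of Theorem~\ref{thm:mono}. Let $\rho(\Pi^+)<\infty$, so that $\Pi^+$ is finite. Treat the chain constraints as clauses too. We generate a family $\mathcal{C}$ of positive clauses, regarded as sets of variables, by hyperresolution \cite{Rob}. Suppose an input clause has negated variables $v_1,\dots,v_h$, with $h\ge0$, and its unnegated variables form the set $P$. If $C_i\in\mathcal{C}$ contains $v_i$ for each $i$, add to $\mathcal{C}$ the clause
\begin{equation}\label{eq:res}
P\cup(C_1\setminus\{v_1\})\cup\dots\cup(C_h\setminus\{v_h\}).
\end{equation}
Every clause so generated is implied by the input. Its type is in $\Pi^+$: this follows from (\ref{eq:rule}), and for a chain constraint from the fact that a variable is replaced by one from the same block. The clauses of $\mathcal{C}$ thus have bounded size, and $\mathcal{C}$ is computed in polynomial time. If it contains the empty clause, the instance is infeasible.

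Otherwise apply Lemma~\ref{lem:round} to $\mathcal{C}$. We get a set $Y$ of true variables that meets every clause of $\mathcal{C}$ and costs at most $\rho(\Pi^+)\,\OPT$. Let $Y'\subseteq Y$ be inclusion-minimal among the sets that meet every clause of $\mathcal{C}$.

The set $Y'$ satisfies every input clause, including the chain constraints. Indeed, suppose that the negated variables $v_1,\dots,v_h$ of an input clause all lie in $Y'$. By minimality there are $C_i\in\mathcal{C}$ with $C_i\cap Y'=\{v_i\}$. The clause (\ref{eq:res}) is in $\mathcal{C}$, and $Y'$ can meet it only in $P$. So $Y'$ is feasible, and by monotonicity it costs no more than $Y$.
\qed

\section{Lower bounds over totally unimodular constraints}

The lower bounds are proved in three steps. Duality turns $\rho(\Pi)$ into a system of weights on thresholds. These weights and one auxiliary set function, which we call a gauge, define an instance. Finally we construct gauges whose two possible behaviors are hard to tell apart.

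\subsection{Weights on thresholds}

Let $q$ be an odd prime and $J=\{0,\dots,q-1\}$. For $j\in J^k$ put $j(+b)=j_b$ and $j(-b)=q-1-j_b$, and let
\[
Q_q=\Big\{j\in J^k:\ \sum_{s\in\tau}j(s)\le q-1\mbox{ for all }\tau\in\Pi\Big\}.
\]
Let $\rho_q\ge1$ be the minimum of $q\cdot\max_{b,l}\Pr[j_b=l]$ over all distributions on $Q_q$. If $Q_q$ is empty, let $\rho_q=\infty$.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] $\liminf_{q\to\infty}\rho_q\ge\rho(\Pi)$. If $\rho(\Pi)=\infty$, then $\rho_q=\Omega(q)$.
\item[(b)] There are rational weights $\lambda_b(l)\ge0$, for $l\in J$, such that
\[
\sum_b\lambda_b(j_b)\ge1\ \mbox{ for all } j\in Q_q,\qquad \frac1q\sum_{b,l}\lambda_b(l)\le\frac1{\rho_q}.
\]
For a covering pattern each $\lambda_b$ can be taken nonincreasing.
\end{enumerate}
\end{lemma}
{\bf Proof:} (a) Draw $j$ from an optimal distribution and put $\theta=(j+\xi)/q$, with $\xi$ uniform on $[0,1]^k$. The marginal densities of $\theta$ are at most $\rho_q$. Since $\theta(s)\le(j(s)+1)/q$, the point $\theta$ violates each inequality of $Q(\Pi)$ by at most $w/q$. Suppose the limit inferior is a finite number $\rho'$. Pass to a subsequence along which $\rho_q\to\rho'$ and the laws of $\theta$ converge weakly. The limit is supported on $Q(\Pi)$. Each of its marginals gives an open set at most $\rho'$ times its length, and so has density at most $\rho'$. Hence $\rho(\Pi)\le\rho'$.

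Now let $\rho(\Pi)=\infty$. If $Q(\Pi)$ is empty, then by compactness $Q_q$ is empty for large $q$. Otherwise some coordinate $b$ is constant on $Q(\Pi)$. By Hoffman's bound \cite{Hof}, a point that violates a fixed feasible linear system by $O(1/q)$ is within distance $O(1/q)$ of a solution. Applied to $j/q$, this shows that $j_b$ takes only $O(1)$ values on $Q_q$. So $\rho_q=\Omega(q)$.

(b) If $Q_q$ is empty take $\lambda=0$. Otherwise the minimax theorem gives a rational distribution $\nu$ on pairs $(b,l)$ with $\sum_b\nu(b,j_b)\ge\rho_q/q$ for all $j\in Q_q$. Put $\lambda_b(l)=q\,\nu(b,l)/\rho_q$. For a covering pattern $Q_q$ is closed under decreasing coordinates, so both inequalities survive when $\lambda_b(l)$ is replaced by $\min_{l'\le l}\lambda_b(l')$.
\qed

\subsection{The instances}\label{sec:inst}

Let $\Omega$ be a finite set with a probability distribution. For $S\subseteq\Omega\times\F_q$, the {\em fiber} of $S$ over $\omega$ is $S_\omega=\{c:(\omega,c)\in S\}$. The {\em density} and the {\em shadow} of $S$ are
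\[
\dens(S)=\E_\omega|S_\omega|/q,\qquad \sh(S)=\Pr\nolimits_\omega[S_\omega\ne\emptyset].
\]
A {\em gauge} is a monotone submodular function $r$ on the subsets of $\Omega\times\F_q$ with $r(\emptyset)=0$ and $r(S)\ge\dens(S)$ for all $S$.
\begin{itemize}
\item It is {\em $\epsilon$-planted} if there is a map $\varphi:\Omega\to\F_q$ such that each of the $q$ sets $R_c=\{(\omega,\varphi(\omega)+c):\omega\in\Omega\}$ has $r(R_c)\le1/q+\epsilon$.
\item It is {\em $\epsilon$-generic} if $r(S)\ge\sh(S)-\epsilon$ for all $S$.
\end{itemize}
Thus a planted gauge charges unions of the sets $R_c$ about their density. A generic gauge charges for every fiber that is touched as if it were full.

\medskip\noindent{\bf Variables.} Block $b$ has a binary variable $y_{b,l}(\omega,c)$ for each level $l\in\{0,\dots,q\}$ and each $(\omega,c)\in\Omega\times\F_q$. Let $S_{b,l}=\{(\omega,c):y_{b,l}(\omega,c)=1\}$.

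\medskip\noindent{\bf Clauses.} Take a type $\{s_1,\dots,s_h\}\in\Pi$ and integers $m_1,\dots,m_h\in\{1,\dots,q\}$ with $\sum_i m_i\ge q$. Put $M_0=0$ and $M_i=m_1+\dots+m_i$. For each such choice and each $(\omega,c)$ there is a clause whose $i$th literal is
\[
y_{b,m_i}(\omega,c-M_{i-1})\ \mbox{ if } s_i=+b,\qquad
\bar y_{b,q-m_i}(\omega,c-M_i)\ \mbox{ if } s_i=-b .
\]
The singleton types force $y_{b,q}=1$ and $y_{b,0}=0$.

\medskip\noindent{\bf Objective.} With $c$ uniform in $\F_q$, and all variables in the expectation taken at $(\omega,c)$, let
\begin{equation}\label{eq:gen}
\begin{aligned}
f_b={}& q\sum_{l=1}^{q-1}\big(r(S_{b,l})-\dens(S_{b,l})\big)\\
&+\E_{\omega,c}\sum_{l=0}^{q-1}\Big([y_{b,l}>y_{b,l+1}]+\lambda_b(l)\,[y_{b,l}<y_{b,l+1}]\Big).
\end{aligned}
\end{equation}
Density is modular, and each bracket is the cut function of one arc. So $f_b$ is nonnegative and submodular.

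For a covering pattern we also use a monotone objective. Discard level $0$ and its unit clauses, take the $\lambda_b$ nonincreasing, put $\lambda_b(q)=0$, and let
\begin{equation}\label{eq:mon}
f_b=\sum_{l=1}^{q}\big(\lambda_b(l-1)-\lambda_b(l)\big)\,r(S_{b,l}).
\end{equation}

\begin{lemma}\label{lem:gap}
For either objective, $\OPT\le1/\rho_q+kq^3\epsilon$ if $r$ is $\epsilon$-planted, and $\OPT\ge1-kq^3\epsilon$ if $r$ is $\epsilon$-generic.
\end{lemma}
{\bf Proof:} {\em Planted case.} Let $t(\omega,c)\in J$ be the residue of $c-\varphi(\omega)$, and set $y_{b,l}(\omega,c)=[t(\omega,c)<l]$. For either sign, the $i$th literal of a clause at $(\omega,c)$ is true exactly when $t(\omega,c)$ is congruent to one of $M_{i-1},\dots,M_i-1$. These intervals cover all residues, so the solution is feasible.

Here $S_{b,l}=R_0\cup\dots\cup R_{l-1}$, so $\dens(S_{b,l})=l/q$ and $r(S_{b,l})\le l/q+l\epsilon$. The first line of (\ref{eq:gen}) is therefore at most $q^3\epsilon$. The second line equals $\E\,\lambda_b(t(\omega,c))=\frac1q\sum_l\lambda_b(l)$. The value of (\ref{eq:mon}) is at most $(1/q+\epsilon)\sum_l\lambda_b(l)$, by summation by parts. In both cases we sum over $b$ and apply Lemma~\ref{lem:dual}(b).

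{\em Generic case, objective (\ref{eq:gen}).} Fix a feasible solution. Call a fiber {\em mixed} if it is neither empty nor full. For every $S$,
\[
q\big(r(S)-\dens(S)\big)\ge\Pr\nolimits_\omega[S_\omega\mbox{ is mixed}]-q\epsilon .
\]
So $f\ge\E_\omega\Psi(\omega)-kq^2\epsilon$. Here $\Psi(\omega)$ is the number of sets $S_{b,l}$ with a mixed fiber over $\omega$, plus the sum over $b$ of the second line of (\ref{eq:gen}) conditioned on $\omega$. We show that $\Psi(\omega)\ge1$ for every $\omega$.

This is clear if some fiber over $\omega$ is mixed. Otherwise $y_{b,l}(\omega,c)$ does not depend on $c$. If $y_{b,l}>y_{b,l+1}$ for some $b$ and $l$, again $\Psi(\omega)\ge1$. In the remaining case $y_{b,l}(\omega,c)=[l>j_b]$ for some $j\in J^k$, and $\Psi(\omega)=\sum_b\lambda_b(j_b)$. It suffices to show that $j\in Q_q$.

If not, some type has $\sum_i j(s_i)\ge q$. Delete its members with $j(s_i)=0$, and consider a clause over $\omega$ with $m_i=j(s_i)$. Its literals with $s_i=+b$ have level $j_b$ and are false. Those with $s_i=-b$ negate a variable of level $j_b+1$ and are false too. This contradicts feasibility.

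{\em Generic case, objective (\ref{eq:mon}).} Let $j_b(\omega)$ be the largest $l\ge1$ for which $S_{b,l}$ has an empty fiber over $\omega$, or $0$ if there is none. The unit clauses give $j_b(\omega)\le q-1$. Also $j(\omega)\in Q_q$, since otherwise the clause chosen above would have all its variables in empty fibers. All levels above $j_b(\omega)$ have nonempty fibers over $\omega$. So $r\ge\sh-\epsilon$ gives
\[
f\ge\E_\omega\sum_b\lambda_b(j_b(\omega))-\epsilon\sum_b\lambda_b(0)\ge1-q\epsilon .
\]
\qed

\noindent{\bf Making the clauses disjoint.} Replace each occurrence of a variable in a clause by a new copy in the same block. For (\ref{eq:gen}), add $|y-y'|$ to $f_b$ for each copy $y'$ of a variable $y$ of block $b$. A solution in which a copy differs from its original then costs at least $1$. For (\ref{eq:mon}), drop the originals and evaluate $f_b$ on the set of variables that have a true copy. This function is monotone and submodular, and the optimum is unchanged.

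In both cases Lemma~\ref{lem:gap} remains valid, and now each variable occurs in at most one row. The number of variables is $O(q^{w+2}|\Omega|)$. The constraints do not depend on $r$.

\subsection{The oracle lower bounds}\label{sec:oracle}

Let $\Omega=\{1,\dots,N\}$ with the uniform distribution. Choose $\varphi:\Omega\to\F_q$ uniformly at random, and put
\[
r_0(S)=\frac{\min\{N,|S|\}}{N},\qquad
r_\varphi(S)=\frac1N\min\Big\{N,\ \sum_{c\in\F_q}\min\big\{|S\cap R_c|,(\tfrac1q+\epsilon)N\big\}\Big\}.
\]
Both functions are monotone and submodular. The first is a $0$-generic gauge. The second is an $\epsilon$-planted gauge, because each inner minimum is at least $|S\cap R_c|/q$.

Fix $S$, and fix $S'\subseteq S$ of size $\min\{N,|S|\}$. If $|S'\cap R_c|\le(1/q+\epsilon)N$ for all $c$, then $r_\varphi(S)=r_0(S)$. Each $|S'\cap R_c|$ is a sum of $N$ independent indicators, and its mean is at most $N/q$. Hence
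\[
\Pr[r_\varphi(S)\ne r_0(S)]\le q\,e^{-2\epsilon^2N}.
\]

Run an algorithm that makes at most $T$ evaluations on the instance built from $r_0$, and evaluate $f$ at its output as well. This run is independent of $\varphi$ and uses at most $(T+1)kq$ values of the gauge. Except with probability $(T+1)kq^2e^{-2\epsilon^2N}$, the run on $r_\varphi$ with the same random bits is identical. In that event its output is infeasible or costs at least $1$. So an algorithm whose factor is less than $(1/\rho_q+kq^3\epsilon)^{-1}$ must have
\begin{equation}\label{eq:T}
T+1\ge\frac{2e^{2\epsilon^2N}}{3kq^2}.
\end{equation}

Given $\gamma<\rho(\Pi)$, fix $q$ with $\rho_q>\gamma$ by Lemma~\ref{lem:dual}(a), and then fix $\epsilon$ small. As $n=O(N)$, this proves Theorem~\ref{thm:main}(ii). With objective (\ref{eq:mon}) it proves the same bound for monotone objectives on covering patterns.

If $\rho(\Pi)=\infty$, let $q$ grow and take $\epsilon=q^{-4}$ and $N=q^9$. The excluded factor is then $\Omega(q)$, the bound (\ref{eq:T}) is $2^{\Omega(q)}$, and $n=O(q^{w+11})$. This proves Theorem~\ref{thm:main}(iv) with $c=1/(w+12)$.

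\subsection{Explicit gauges}

For NP-hardness we need a gauge that is given in full and still conceals $\varphi$. We build it from a fixed matroid in which graphs of affine functions have low rank and graphs of random functions do not. The {\em graph} of $g:\F_q^d\to\F_q$ over $W\subseteq\F_q^d$ is $G(g,W)=\{(z,g(z)):z\in W\}$.

\begin{lemma}\label{lem:RM}
For every odd prime $q$ and every $\delta>0$ there are $d\ge2$ and a matroid on $\F_q^d\times\F_q$, linear over $\F_q$, whose rank function $\rk$ and total rank $D$ satisfy the following.
\begin{enumerate}
\item[(a)] $\rk(T)/D\ge|T|/q^{d+1}$ for every set $T$.
\item[(b)] $\rk(G(g,\F_q^d))/D\le1/q+\delta$ for every affine function $g$.
\item[(c)] For all but a $\delta$ fraction of the functions $g:\F_q^d\to\F_q$, every $W\subseteq\F_q^d$ has $\rk(G(g,W))/D\ge|W|/q^d-\delta$.
\end{enumerate}
\end{lemma}
{\bf Proof:} We choose a small $\kappa>0$ and then a large $d$. Put $h=\lceil(1-\kappa)(d+1)\rceil$ and $\Delta=h(q-1)/2$. Let $\mathcal{A}$ be the set of $\alpha\in J^{d+1}$ with $\sum_i\alpha_i\le\Delta$. Represent the point $p\in\F_q^{d+1}$ by the vector of monomials $(p^\alpha)_{\alpha\in\mathcal{A}}$.

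These monomials form a basis of the polynomial functions of degree at most $\Delta$, so $D=|\mathcal{A}|$. The rank of $T$ is the dimension of the space of restrictions of these functions to $T$. Invertible affine maps preserve degree, so they preserve rank.

At least half of the vectors in $J^{d+1}$ that are supported on the first $h$ coordinates belong to $\mathcal{A}$. This and Hoeffding's inequality give
\begin{equation}\label{eq:D}
\tfrac12\,q^h\ \le\ D\ \le\ q^{d+1}\exp\Big(-\frac{(d+1-h)^2}{2(d+1)}\Big).
\end{equation}

(a) This inequality appears in \cite{NW}. Every translate of a basis is a basis, and so meets $T$ in at most $\rk(T)$ points. A random translate meets $T$ in $D|T|/q^{d+1}$ points on average.

(b) By affine invariance we may take $g=0$. The rank of its graph is the number of $\alpha\in\mathcal{A}$ with $\alpha_{d+1}=0$. Let $\alpha$ be uniform in $\mathcal{A}$. Its coordinates are identically distributed. By subadditivity of entropy and (\ref{eq:D}), the entropy of $\alpha_{d+1}$ is at least
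\[
\frac{\ln D}{d+1}\ge(1-\kappa)\ln q-\frac{\ln2}{d+1}.
\]
Only the uniform distribution on $J$ has entropy $\ln q$. By continuity, $\Pr[\alpha_{d+1}=0]\le1/q+\delta$ when $\kappa$ is small and $d$ is large.

(c) Fix a flat $L$ of the matroid, and let $g$ be uniformly random. The size of $L\cap G(g,\F_q^d)$ is a sum of $q^d$ independent indicators, with mean $|L|/q$. It exceeds $|L|/q+\delta q^d$ with probability at most $e^{-2\delta^2q^d}$. A flat is spanned by at most $D$ points, so there are at most $(q^{d+1}+1)^D$ flats. By (\ref{eq:D}) this number is $e^{o(q^d)}$ as $d\to\infty$. So for large $d$, all but a $\delta$ fraction of the functions $g$ obey the bound for every flat.

For such a $g$ and any $W$, let $L$ be the flat spanned by $G(g,W)$. By (a),
\[
\frac{|W|}{q^d}\le\frac{|L|}{q^{d+1}}+\delta\le\frac{\rk(L)}{D}+\delta=\frac{\rk(G(g,W))}{D}+\delta .
\]
\qed

We use the following result of Chan. It is Theorem 1.1 of \cite{Chan}, with the stronger soundness conclusion established in its proof.

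\begin{theorem}[Chan]\label{thm:chan}
Let $Z$ be a finite set with $|Z|\ge3$. Let $C$ be a proper additive subgroup of $\F_q^Z$ such that any two coordinates of a uniform element of $C$ are independent and uniform. An instance consists of a set $\Omega$ and a list of tests. A test $e$ specifies $\omega_e(z)\in\Omega$ and $a_e(z)\in\F_q$ for each $z\in Z$. For $\varphi:\Omega\to\F_q$ let $g_{e,\varphi}(z)=\varphi(\omega_e(z))-a_e(z)$. For every constant $\delta>0$ it is NP-hard to distinguish the following cases, where $e$ is a uniformly random test.
\begin{description}
\item[Yes:] For some $\varphi$, $\Pr_e[g_{e,\varphi}\in C]\ge1-\delta$.
\item[No:] For every $\varphi$, the law of $g_{e,\varphi}$ is within total variation distance $\delta$ of the uniform distribution on $\F_q^Z$.
\end{description}
\end{theorem}

\begin{lemma}\label{lem:explicit}
For every odd prime $q$ and every $\epsilon>0$ it is NP-hard to distinguish $\epsilon$-planted gauges from $\epsilon$-generic ones. The gauges have two further properties. First, $r-\dens$ is an explicit sum of nonnegative submodular functions of a constant number of elements. Second, there are explicit $\F_q$-subspaces $X_p$, for $p\in\Omega\times\F_q$, such that $r(S)$ is proportional to $\dim\sum_{p\in S}X_p$.
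\end{lemma}
{\bf Proof:} Apply Lemma~\ref{lem:RM} with $\delta=\epsilon/3$. Apply Theorem~\ref{thm:chan} with the same $\delta$, with $Z=\F_q^d$, and with $C$ the group of affine functions. The values of a random affine function at two distinct points are independent and uniform, as required. Give $\Omega$ the distribution of $\omega_e(z)$ for uniform $e$ and $z$. For $S\subseteq\Omega\times\F_q$ put
\[
S^e=\{(z,c):(\omega_e(z),\,c+a_e(z))\in S\},\qquad r(S)=\E_e\,\rk(S^e)/D .
\]
This function is monotone and submodular. We have $\dens(S)=\E_e|S^e|/q^{d+1}$. By Lemma~\ref{lem:RM}(a), $r-\dens$ is thus an average of nonnegative submodular functions of at most $q^{d+1}$ elements each. In particular $r$ is a gauge. For the second property, take the direct sum of one copy of $\F_q^D$ per test. Let $X_p$ be spanned by the vectors that represent the points of $\{p\}^e$ in copy $e$, over all $e$.

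In the Yes case, $(R_c)^e$ is the graph of $g_{e,\varphi}+c$. This function is affine for all but a $\delta$ fraction of the tests. By Lemma~\ref{lem:RM}(b), $r(R_c)\le1/q+2\delta$.

In the No case, fix $S$. Choose $\varphi(\omega)\in S_\omega$ when this fiber is nonempty, and choose it arbitrarily otherwise. Let $W_e=\{z:S_{\omega_e(z)}\ne\emptyset\}$. Then $S^e\supseteq G(g_{e,\varphi},W_e)$ and $\E_e|W_e|/q^d=\sh(S)$. With probability at least $1-2\delta$ the function $g_{e,\varphi}$ satisfies the conclusion of Lemma~\ref{lem:RM}(c). That conclusion holds for all $W$ at once, and so for $W_e$. Hence $r(S)\ge\sh(S)-3\delta$.
\qed

\subsection{Completing the proofs}

{\bf Proof of Theorem~\ref{thm:main}(iii):} Fix $q$ with $\rho_q>\gamma$. Then fix $\epsilon>0$ so small that $\gamma(1/\rho_q+kq^3\epsilon)<1-kq^3\epsilon$. The weights $\lambda$ are constants. Use the gauge of Lemma~\ref{lem:explicit} in the instance with objective (\ref{eq:gen}). Each $f_b$ has the required form, and by Lemma~\ref{lem:gap} a $\gamma$-approximation distinguishes planted gauges from generic ones.
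\qed

\medskip\noindent
{\bf Proof of the lower bounds in Theorem~\ref{thm:mono}:} First let $\Pi$ be a covering pattern, so that $\rho(\Pi^+)=\rho(\Pi)$. The oracle bound was proved in Section~\ref{sec:oracle}. NP-hardness follows as in the preceding proof, with objective (\ref{eq:mon}). It remains to turn that objective into rank functions.

Start from the instance before its clauses were made disjoint. Clear the constant denominators of the weights, and take direct sums of copies of the spaces in Lemma~\ref{lem:explicit}. Up to one factor common to all blocks, $f_b$ is then the dimension of the sum of subspaces $X_y$ attached to the true variables $y$ of block $b$. Give each $X_y$ a nonempty spanning list of polynomial length, using the zero vector if $X_y=0$.

For each clause $y_1\vee\dots\vee y_h$, and each choice of one vector from each of the $h$ lists, create a clause on $h$ new variables. The $i$th new variable lies in the block of $y_i$, has parent $y_i$, and carries the chosen vector. Drop the old variables and clauses. Let the new $f_b$ be the rank of the vectors carried by the true variables of block $b$. The new clauses are disjoint, and there are polynomially many because $h\le w$.

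The optimum is unchanged. From an old solution, set each new variable to the value of its parent. From a new solution, set $y=1$ if every vector on its list is carried by a true variable with parent $y$. If an old clause were violated, choosing a missing vector for each of its variables would give a violated new clause. Neither conversion increases the cost.

Now let $\Pi$ be arbitrary. Choose a finite subfamily of $\Pi^+$ that generates a covering pattern with $\rho>\gamma$, and take its hard instances, whose clauses are disjoint. We claim that a positive clause with type in $\Pi^+$ is the projection of a fixed system of clauses with types in $\Pi$ whose variable--clause incidence graph is a tree.

This follows by induction on rule (\ref{eq:rule}). Split the variables of the clause into groups of types $P,P_1,\dots,P_h$, and add new variables $v_i$ in the blocks $b_i$. Write the clause formed by the first group and $\bar v_1,\dots,\bar v_h$. For each $i$, add the system that represents the clause formed by $v_i$ and the group of type $P_i$, with its own auxiliary variables. The combined system is satisfiable exactly when some original variable is true.

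Replace every clause by its system, and let the auxiliary variables cost nothing, which for rank functions means that they are zero columns. The optimum is unchanged, and the size grows by a constant factor. The constraint matrix has entries $0,\pm1$ and its incidence graph is a forest. Every square submatrix has at most one nonzero term in its determinant expansion, so the matrix is totally unimodular.
\qed

\medskip
The weights $\lambda$ also show that on covering patterns a submodular objective loses exactly as much as a linear program can.

\begin{corollary}\label{cor:linear}
For a covering pattern $\Pi$, $\rho(\Pi)$ is the supremum of the integrality gaps of the linear relaxations of weighted hitting set instances with pattern $\Pi$.
\end{corollary}
{\bf Proof:} For a linear objective, the proof of Lemma~\ref{lem:round} bounds the gap by $\rho(\Pi)$. For the converse, take $N>w$ variables of each kind $(b,l)$, $1\le l\le q$, each of weight $(\lambda_b(l-1)-\lambda_b(l))/N$. For each positive type $\{+b_1,\dots,+b_h\}\in\Pi$ and levels with $\sum_i m_i\ge q$, include all clauses on distinct variables of the kinds $(b_i,m_i)$.

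Giving value $l/q$ to the variables of kind $(b,l)$ is a fractional solution of cost at most $1/\rho_q$. In an integer solution, let $j_b$ be the largest $l$ such that at least $w$ variables of kind $(b,l)$ are zero, or $0$ if there is none. Then $j\in Q_q$, as in Lemma~\ref{lem:gap}, and the cost is at least $(1-w/N)\sum_b\lambda_b(j_b)\ge1-w/N$. Let $N$ and $q$ grow.
\qed

\section{Conclusions}

For every fixed sign pattern, block-separable submodular minimization has one threshold, which is the same for evaluation oracles and for explicit functions. When it is finite, it is attained by rounding the Lov\'asz extension at one level per block. For monotone objectives this rounding is applied to the implied covering constraints. The factors $1$ and $2$ of \cite{Hoc} are the two ends of the finite range for two variables per inequality, and all rational values between them occur.

Two questions are left open. For patterns of width three or more we do not know whether a finite $\rho(\Pi)$ is always rational. When $\rho(\Pi)=\infty$, our polynomial lower bound holds in the oracle model, while for explicit functions we exclude only constant factors.

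\end{document}
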